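\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Memory Restores Existence, Tractability, and Policy-Gradient Convergence in Linear Quadratic Games}
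\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every stabilizable infinite-horizon general-sum linear quadratic game with positive definite costs and at least two active players has an exact subgame-perfect equilibrium in finite-dimensional, time-invariant linear policies. The policies feed back on the state and on a shared linear memory of past play. The memory has polynomial dimension and enters neither the plant nor the costs. The equilibrium can be chosen so that play is arbitrarily close to that of any stabilizing feedback, including the socially optimal one, and it can be computed to any precision in polynomial time for any number of players. With the memory term held fixed, simultaneous policy-gradient converges to it at a linear rate: locally when the players learn state-feedback gains, and globally when they learn responses to the initial state. In the second case the players still reach an exact Nash equilibrium if the memory was built from slightly incorrect costs. This contrasts with memoryless policies, for which policy-gradient can avoid a Nash equilibrium almost surely. The proof replaces the coupled Riccati equations by a quadratic equation for the response to a deviation, which we solve by perturbing an explicit triangular solution.
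\end{abstract}

\section{Introduction}

Policy-gradient methods let each agent in a multi-agent system improve its behavior using only the gradient of its own cost. Linear quadratic (LQ) games \citep{BasarOlsder} are the basic model for studying them with continuous states and actions. Global convergence is known for one player \citep{Fazel} and, for nested variants, in zero-sum games \citep{ZhangYangBasar}. For general-sum games, \citet{Mazumdar} showed that a Nash equilibrium can be a saddle of the gradient dynamics, and is then avoided almost surely. They asked for approaches that keep the simplicity of policy-gradient and come with guarantees of both convergence and performance.

The guarantees found since then require additional structure. \citet{Hambly} assume a finite horizon and sufficient noise, and \citet{Plank} use an approximate potential. \citet{Thommes} prove local convergence under conditions such as local monotonicity. They also show that policy-gradient can destabilize the plant in finite time.

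Even a central planner has lacked a general method. The classical existence results for the coupled algebraic Riccati equations impose conditions such as a sufficiently stable plant \citep{Papavassilopoulos}. The Riccati recursion need not converge \citep{Salizzoni}, and the support for policy iteration is numerical or local \citep{Guan,Handwerker}. \citet{Velasevic} describe the infinite-horizon general-sum setting as largely open. Moreover, a memoryless equilibrium is typically inefficient.

These difficulties concern policies that depend on the current state alone. In classical control, a problem that is difficult for static gains can become easy for dynamic compensators \citep{BraschPearson}. We prove that this happens for LQ games.

\paragraph{Contributions.}
Consider a stabilizable LQ game with $m$ states and $d$ inputs in total, in which at least two players affect the state. Let $K^\circ$ be any stabilizing joint gain. We construct a linear memory of dimension $O(d^3m)$, driven by the observed states and actions, with three properties.
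\begin{enumerate}
\item There is an exact equilibrium in linear feedback on the state and the memory, whose play is as close as desired to that of $K^\circ$. It is an equilibrium after every history and against all deviations, including nonlinear and destabilizing ones (Theorem~\ref{thm:exist}).
\item The memory and the equilibrium can be computed to $k$ bits in time polynomial in $k$ and the size of the input (Theorem~\ref{thm:compute}).
\item The equilibrium attracts simultaneous policy-gradient, locally for state-feedback gains (Theorem~\ref{thm:local}) and globally for responses to the initial state (Theorem~\ref{thm:global}).
\end{enumerate}
We assume no weak coupling, symmetry, monotonicity or genericity, nor that a memoryless equilibrium exists. In exchange, actions must be observed, and the reactions to deviations can be large.

Using memory to support equilibria is an old idea. \citet{Basar76} showed that it creates a continuum of Nash equilibria in deterministic LQ games, and \citet{Ehtamo} sustain cooperative outcomes with affine incentive strategies. The threats in these equilibria are in general not credible. Indeed, for one-period reaction functions in repeated duopoly, credibility leaves only trivial equilibria \citep{Stanford}. Trigger strategies \citep{Tolwinski} can be credible, but they are discontinuous and need an equilibrium to revert to. Closest in form is the work of \citet{Mylvaganam}, who obtain approximate equilibria by a dynamic extension of the state.

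Our first result is a folk theorem \citep{FudenbergMaskin} inside the class of finite-dimensional linear controllers. Its use of promised continuations as a state follows \citet{APS}. Folk theorems were used to obtain efficient algorithms by \citet{LittmanStone} for two-player repeated games, whereas finite repeated games with three players remain hard \citep{Borgs}. To our knowledge, exact subgame perfection with finite-dimensional linear policies had not been obtained for general LQ games.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines LQ games with memory. Section~\ref{sec:sufficient} reduces equilibrium to three conditions on a single transfer matrix. Section~\ref{sec:construct} constructs such a matrix, and Section~\ref{sec:pg} analyzes policy-gradient. Section~\ref{sec:discussion} discusses the limits of the results. The appendices contain the complexity analysis and the classical facts we use.

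\section{Preliminaries}
\label{sec:prelim}

The state $z(t)\in\R^m$ is driven by the inputs $u_i(t)\in\R^{d_i}$ of $N$ players:
\[
z(t+1)=Az(t)+\textstyle\sum_{i=1}^N B_iu_i(t)=Az(t)+Bu(t),\qquad z(0)=z_0.
\]
Here $B=[B_1,\dots,B_N]$ has $d=\sum_i d_i$ columns. Player $i$ pays
\begin{equation}
\textstyle\sum_{t\ge0}\ z(t)^TQ_iz(t)+u_i(t)^TR_iu_i(t).
\label{eq:cost}
\end{equation}
We write $f_i$ for the expectation of \eqref{eq:cost} over a random $z_0$, and $\Sigma_0=\E[z_0z_0^T]$. The following assumptions hold throughout.

\begin{assumption}
The matrices $Q_i$, $R_i$ and $\Sigma_0$ are positive definite.
\end{assumption}

\begin{assumption}
\label{ass:two}
The pair $(A,B)$ is stabilizable, and $B_i\ne0$ for at least two players.
\end{assumption}

If only one player affects the state, the game is an ordinary regulator problem.

A \emph{memory} of dimension $n$ is a linear system
\[
\eta(t+1)=M_zz(t)+M_\eta\eta(t)+M_uu(t),\qquad \eta(t)\in\R^n,
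\]
which the players start at $\eta(0)=0$. The extended state $\xi=(z,\eta)$ obeys
\begin{equation}
\xi(t+1)=\bA\xi(t)+\bB u(t),\qquad
\bA=\bmat{A&0\\M_z&M_\eta},\quad \bB=\bmat{B\\M_u}.
\label{eq:extended}
\end{equation}
Since $\eta$ is a function of the history, $u_i=-\bK_i\xi$ is a strategy in the original game.

\begin{definition}
\label{def:perfect}
A memory and gains $\bK=(\bK_1,\dots,\bK_N)$ form a \emph{perfect equilibrium} if $\bA-\bB\bK$ has spectral radius less than one and the following holds for every $i$ and every $\xi(0)\in\R^{m+n}$. When $u_j=-\bK_j\xi$ for all $j\neq i$, the feedback $u_i=-\bK_i\xi$ minimizes \eqref{eq:cost} over all input sequences $u_i$.
\end{definition}

Every history leads to some extended state, so such an equilibrium is subgame perfect. A deviating player is not required to keep the memory bounded. She may ignore it, and only the actions of the others can deter her.

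\begin{example}
\label{ex:ledger}
Let $m=1$, $A=0.9$, $B_1=B_2=1$, $Q_i=0.11$ and $R_i=1$. The sum of the costs is minimized by $u_1=u_2=-z/5$. This is not a memoryless equilibrium, since each player would rather do less. Now set
\[
\eta(t+1)=2\eta(t)-\tfrac23\big(u_1(t)-u_2(t)\big),\qquad u_1=-z/5+\eta,\quad u_2=-z/5-\eta.
\]
The closed loop is $\bF=\diag(1/2,2/3)$, and the cost of player 1 is $\xi^TP\xi=\frac15z^2-\frac35z\eta+\frac95\eta^2$. Her first-order condition holds, because $\bB_1^TP\bF=(1/5,-1)=\bK_1$. Any deviation of finite cost keeps $\eta(t)=0.7z(t)+u_1(t)-z(t+1)$ square-summable, so this condition is sufficient. Player 2 is symmetric. We have a perfect equilibrium whose play from $\eta(0)=0$ is socially optimal. The memory records effort that one player owes the other.
\end{example}

We will work with transfer functions. A sequence of vectors or matrices is identified with the series $X(w)=\sum_tX[t]w^t$, and coefficients are real unless stated otherwise. The square-summable series supported on $t\ge0$ form $H^2$, and the absolutely summable ones form $\mc A$. The norm $\|X\|_1=\sum_t\|X[t]\|_F$ is submultiplicative and bounds $X$ on the unit circle.

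We write $X^*(w)=X(1/w)^T$. The parts of $X$ with nonnegative and with positive powers of $w$ are $[X]_{\ge0}$ and $[X]_{>0}$. The backward shift is $\sigma X=[w^{-1}X]_{\ge0}$. We call $X$ \emph{anticausal} if $[X]_{>0}=0$. A rational matrix is \emph{stable} if it has no pole with $|w|\le1$. For a $d\times d$ matrix $X$, the block of columns belonging to player $i$ is $X_i$. Vectors and gains are partitioned by rows.

\section{Sufficient Conditions for a Perfect Equilibrium}
\label{sec:sufficient}

Fix a target gain $K^\circ$ for which $F=A-BK^\circ$ has spectral radius less than one, and put
\[
Y^\circ=\bmat{I\\-K^\circ}(I-wF)^{-1},\qquad \Psi=\bmat{0\\I}+wY^\circ B.
\]
With $v=u+K^\circ z$, the square-summable trajectories $\tau=(z,u)$ of the plant are exactly
\[
\tau=Y^\circ z_0+\Psi v,\qquad z_0\in\R^m,\quad v\in H^2.
\]
Let $\bQ_i=\diag(Q_i,0,\dots,R_i,\dots,0)$ and $\ip{\tau,\tau'}_i=\sum_t\tau[t]^T\bQ_i\tau'[t]$, so that player $i$ pays $\|\tau\|_i^2$. Define
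\[
\Pi_i=\Psi^*\bQ_i\Psi,\qquad \mc N_i=\{v\in\R^d: Bv=0,\ v_i=0\},
\]
and let $J_i$ be the orthogonal projector onto $\mc N_i^\perp$. The inputs in $\mc N_i$ are those that player $i$ cannot feel. By inspection,
\begin{equation}
\ker\bQ_i\Psi(w)=\ker J_i\quad\text{in }\C^d,\qquad 0<|w|\le1.
\label{eq:kernel}
\end{equation}
Hence $\tilde\Pi_i=\Pi_i+I-J_i$ is positive definite on the unit circle, and $\Pi_i=\tilde\Pi_iJ_i$. Assumption~\ref{ass:two} gives
\begin{equation}
\operatorname{rank}J_i=d_i+\operatorname{rank}\,[B_j]_{j\ne i}\ge d_i+1.
\label{eq:rank}
\end{equation}

Our unknown is a matrix $V\in\mc A^{d\times d}$ with $V(0)=\eps I$ for some $\eps>0$. It specifies that a sequence of deviations $\eps\delta$ changes the trajectory by $\Psi V\delta$, once all reactions are included. We associate with it a block matrix and an operator on trajectories:
\[
T_V=\big(V_i^*\Pi_iV_j\big)_{i,j},\qquad (\mc G_V\tau)_i=[V_i^*\Psi^*\bQ_i\tau]_{\ge0}.
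\]
The operator collects the first-order incentives to deviate, since
\begin{equation}
\ip{\Psi V_i\delta_i,\tau}_i=\ip{\delta_i,(\mc G_V\tau)_i}\qquad\text{for }\delta_i\in H^2.
\label{eq:incentive}
\end{equation}

\begin{proposition}
\label{prop:verify}
Suppose that
\begin{itemize}
\item[\rm(C1)] $T_V$ is anticausal;
\item[\rm(C2)] $\mc T=\ker\mc G_V$ has linear coordinates $\xi=(z_0,\eta)\in\R^m\times\R^n$, where $z_0$ is the initial state of the trajectory;
\item[\rm(C3)] $J_iV_i(w)$ is injective for all $i$ and all $|w|\le1$.
\end{itemize}
Then there is a perfect equilibrium $\bK$ with a memory of dimension $n$. Moreover, for any sequence $\delta$, the inputs $u=-\bK\xi+\eps\delta$ produce the trajectory
\begin{equation}
\tau_{\xi(0)}+\Psi V\delta,
\label{eq:super}
\end{equation}
where $\tau_\xi$ is the element of $\mc T$ with coordinates $\xi$.
\end{proposition}

\begin{proof}
We first build the memory and then check optimality.

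\paragraph{(i) The memory.}
Since $V_i^*\Psi^*$ is anticausal, $\mc G_V$ commutes with $\sigma$, and so $\sigma\mc T\subseteq\mc T$. For $e\in\R^d$, the series $\mc G_V(\Psi Ve)=[T_Ve]_{\ge0}$ is constant by (C1). Therefore $\sigma\Psi Ve\in\mc T$. Identify $\mc T$ with $\R^{m+n}$ and, for $\tau=(z,u)\in\mc T$, define
\begin{equation}
\bF\tau=\sigma\tau,\qquad \bK\tau=-u[0],\qquad \bB e=\eps^{-1}\sigma\Psi Ve,\qquad \bA=\bF+\bB\bK.
\label{eq:realize}
\end{equation}
The initial state of $\bF\tau$ is $Az[0]-B\bK\tau$. That of $\bB e$ is $Be$, because $\Psi Ve$ starts at $(z,u)=(0,\eps e)$. Thus $(\bA,\bB)$ has the form \eqref{eq:extended}. As $\sigma^t\tau\to0$ for all $\tau\in\mc T$, the spectral radius of $\bF$ is less than one. Formula \eqref{eq:super} holds by construction when $\delta=0$, and also when $\xi(0)=0$ and $\delta$ is an impulse. By linearity and causality it holds for every $\delta$, as an identity of formal series. In particular $\Psi V$ is rational and stable.

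\paragraph{(ii) Optimality.}
Any input sequence of player $i$ can be written as $u_i=-\bK_i\xi+\eps\delta_i$. If its cost is finite, then $\bQ_i\Psi V_i\delta_i\in H^2$. The matrix $\bQ_i\Psi(w)V_i(w)$ is injective for $0<|w|\le1$ by \eqref{eq:kernel} and (C3). At $w=0$ it is injective because it contains the block $\eps R_i$. It therefore has a stable left inverse (Appendix~\ref{app:facts}), and $\delta_i\in H^2$. By \eqref{eq:incentive}, the cost of the deviation is
\[
\|\tau_{\xi(0)}+\Psi V_i\delta_i\|_i^2=\|\tau_{\xi(0)}\|_i^2+\|\Psi V_i\delta_i\|_i^2\ge\|\tau_{\xi(0)}\|_i^2.\qedhere
\]
\end{proof}

Condition (C1) makes the reactions credible, (C2) makes the memory finite, and (C3) prevents a player from escaping punishment by deviating forever.

\section{Generating Equilibria}
\label{sec:construct}

We first solve (C1) explicitly in the limiting case $V(0)=0$. We then perturb this solution to obtain $V(0)=\eps I$, and verify (C3) and (C2).

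\subsection{A triangular solution}

The idea is to order the inputs. The response to each input is made orthogonal, for its owner, to the responses to all lower-numbered inputs. It is also delayed until after the responses to all higher-numbered inputs. The delay is a finite Blaschke product $b(w)=\prod_\nu(w-\nu)/(1-\bar\nu w)$, with $|\nu|<1$ and real coefficients. Such a function satisfies $b^*=1/b$.

\begin{lemma}
\label{lem:base}
There is a Blaschke product $b$ of degree $O(dm)$ such that $b/w^2$, $b\Pi_i$ and $b\tilde\Pi_i^{-1}$ are stable and $b(F)=0$. With $\Theta=\diag(b^{d+1},b^d,\dots,b^2)$, there are also stable $d\times d$ matrices $U$ and $G$ such that:
\begin{itemize}
\item[\rm(a)] $U/b$ is stable, $U$ is upper triangular, and its diagonal entries vanish in $|w|\le 1$ only at zeros of $b$;
\item[\rm(b)] $\Theta^*U$ is anticausal;
\item[\rm(c)] $\Pi_iU_i=\Theta G_i$ for all $i$, and $G^{-1}$ is stable;
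\item[\rm(d)] $T_U$ is anticausal and block upper triangular, with identity diagonal blocks.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a coordinate $a\in\{1,\dots,d\}$, owned by player $i$. On the unit circle, the leading $(a-1)\times(a-1)$ block of $\Pi_i$ has the constant kernel $\mc N_i\cap\R^{a-1}$, and the first $a-1$ entries of $\Pi_ie_a$ are orthogonal to this kernel. Adding the projector onto the kernel makes the block invertible. Solving the resulting linear system gives a rational vector $\Gamma_a$, without poles on the circle, such that
\[
(\Gamma_a)_a=1,\qquad (\Gamma_a)_c=0\ \ (c>a),\qquad (\Pi_i\Gamma_a)_c=0\ \ (c<a).
\]
The scalar $\Omega_a=\Gamma_a^*\Pi_i\Gamma_a=(\Pi_i\Gamma_a)_a$ is positive on the circle, because vectors in $\mc N_i$ vanish in coordinate $a$. Factor it as $\Omega_a=O_aO_a^*$, with $O_a$ and $1/O_a$ stable.

Consider the following $O(d)$ matrices, where $a$ ranges over all coordinates and $i$ is the owner of $a$:
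\begin{equation}
\Pi_i,\quad \tilde\Pi_i^{-1},\quad \Gamma_a^*,\quad \Gamma_a/\Omega_a,\quad \Pi_i\Gamma_a/\Omega_a,\quad \Omega_a.
\label{eq:list}
\end{equation}
None has a pole on the circle. Each arises from $\Psi$ and constants by a bounded number of sums, products, adjoints, inverses and submatrices, and so has McMillan degree $O(m)$. Let $p(w)$ be $w^2\det(wI-F)$ times the least common denominator of all their entries. Let $b$ have as zeros the roots of $p$ inside the disc, with multiplicity. Then $b$ has degree $O(dm)$, its product with each matrix in \eqref{eq:list} is stable, and $b(F)=0$ by the Cayley--Hamilton theorem. Define
\[
Ue_a=b^{d+2-a}\,(\Gamma_a/\Omega_a)\,O_a=b^{d+2-a}\,\Gamma_a/O_a^*,\qquad Ge_a=\Theta^*\Pi_iUe_a.
\]

The first formula shows that $U/b$ is stable and upper triangular. The diagonal entries of $U$ are $b^{d+3-a}O_a/(b\Omega_a)$, which proves (a).

The $(c,a)$ entry of $\Theta^*U$ is $0$ for $c>a$, is $1/O_a^*$ for $c=a$, and is $\big(b^{a-c}(\Gamma_a)_c^*/O_a\big)^*$ for $c<a$. Each is the adjoint of a stable function, which proves (b).

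The $(c,a)$ entry of $G$ is $0$ for $c<a$, is $O_a$ for $c=a$, and is $b^{c-a}(\Pi_i\Gamma_a/\Omega_a)_cO_a$ for $c>a$. So $G$ is stable with determinant $\prod_aO_a$, which proves (c).

Finally, $T_U=G^*(\Theta^*U)$ is a product of anticausal upper triangular matrices, and its diagonal entries equal one. Its diagonal blocks $U_i^*\Pi_iU_i$ are also Hermitian on the circle, so they are identity matrices.
\end{proof}

The property $b(F)=0$ makes delayed responses orthogonal to the target play:
\begin{equation}
\ip{\Psi v,Y^\circ z_0}_i=0\qquad\text{for all }v\in bH^2.
\label{eq:orth}
\end{equation}
Indeed, $\sigma Y^\circ=Y^\circ F$, so for $v=bw^te$ the left side equals $\ip{\Psi e,Y^\circ F^tb(F)z_0}_i$. This argument is valid for any weight in place of $\bQ_i$.

\subsection{Perturbing the solution}

Let $W$ be the orthogonal complement of $\Theta H^2$ in the $\R^d$-valued space $H^2$. Equivalently,
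\[
W=\{v\in H^2:[\Theta^*v]_{\ge0}=0\}.
\]
This space consists of stable rational functions, contains $H^2\ominus bH^2$, and has dimension
\[
n=\tfrac12d(d+3)\deg b=O(d^3m).
\]
The next lemma supplies directions in which the derivative of (C1) is easy to invert.

\begin{lemma}
\label{lem:inverse}
For each $i$ there is a bounded linear map $S_i:\mc A^d\to\mc A^d$ such that
\[
S_ih\in bH^2,\qquad \Pi_iS_ih\in\Theta H^2,\qquad [\Theta^*S_ih]_{\ge0}=h.
\]
\end{lemma}

\begin{proof}
Let $x\in W$ be the least-norm minimizer of the nonnegative quadratic function $\|\Psi(\Theta h-x)\|_i^2$. It is a bounded linear function of $h$. Put $X=\Theta h-x$, so that $[\Theta^*X]_{\ge0}=h$. The normal equations say that $[\Pi_iX]_{\ge0}=\Theta g$ for some $g\in H^2$.

The function $X'=\tilde\Pi_i^{-1}\Theta g$ lies in $bH^2$, because $b^2$ divides $\Theta$. It satisfies $[\tilde\Pi_i(J_iX-X')]_{\ge0}=0$. Pairing this with $J_iX-X'\in H^2$ and using $\tilde\Pi_i\succ0$ gives $J_iX=X'$. Hence $J_iX\in bH^2$ and $\Pi_iX=\Theta g$.

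Let $S_ih$ be the orthogonal projection of $X$ onto $bH^2$. It differs from $X$ by an $\mc N_i$-valued element of $W$, which changes neither $\Pi_iX$ nor $[\Theta^*X]_{\ge0}$. The map $S_i$ is multiplication by $\Theta$ plus a bounded map into $W$, so it is bounded on $\mc A^d$.
\end{proof}

In the next two results we allow complex coefficients. We keep the definition $X^*(w)=X(1/w)^T$, without complex conjugation, and extend all linear maps by complex linearity.

\begin{proposition}
\label{prop:fixed}
There is a constant $\kappa\ge2$ and a holomorphic map $E\mapsto V(E)\in\mc A^{d\times d}$, defined for $E\in\mc A^{d\times d}$ with $\|E\|_1<1/(16\kappa^5)$ and real for real $E$, such that $V=V(E)$ satisfies {\rm(C1)} and
\[
V-E\in bH^2,\qquad \|V-U\|_1\le4\kappa^3\|E\|_1.
\]
\end{proposition}

\begin{proof}
Define the bounded bilinear map $\mc B(X,X')=\big([X_i^*\Pi_iX_j']_{>0}\big)_{i,j}$. Condition (C1) reads $\mc B(V,V)=0$, and it holds for $U$. For $Z\in\mc A^{d\times d}$ with $Z(0)=0$, define $\mc SZ$ by
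\[
(\mc SZ)_j=S_j\big[(G^{-1})^*Z_j\big]_{>0},
\]
where $S_j$ acts on each column. We claim that
\begin{equation}
\mc B(\mc SZ,U)=0,\qquad \mc B(U,\mc SZ)=Z.
\label{eq:key}
\end{equation}
For the first identity, write $\Pi_i(\mc SZ)_i=\Theta g$ with $g\in H^2$. Then $(\mc SZ)_i^*\Pi_iU=g^*\Theta^*U$ is anticausal by Lemma~\ref{lem:base}(b). For the second, Lemma~\ref{lem:base}(c) and the anticausality of $G^*$ give
\[
\mc B(U,\mc SZ)=\big[G^*[\Theta^*\mc SZ]_{>0}\big]_{>0}=\big[G^*[(G^{-1})^*Z]_{>0}\big]_{>0}=Z.
\]

Take $V=U+E+\mc SZ$, so that $V-E\in bH^2$. By \eqref{eq:key}, condition (C1) becomes
\begin{equation}
Z=-\mc B(U,E)-\mc B(E,U)-\mc B(E+\mc SZ,E+\mc SZ).
\label{eq:iteration}
\end{equation}
Let $\kappa\ge2$ bound the norms of $\mc B$, $\mc S$ and $U$. On the ball $\|Z\|_1\le3\kappa^2\|E\|_1$ we have $\|E+\mc SZ\|_1\le4\kappa^3\|E\|_1$. There the right side of \eqref{eq:iteration} has norm at most
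\[
2\kappa^2\|E\|_1+16\kappa^7\|E\|_1^2\le3\kappa^2\|E\|_1,
\]
and Lipschitz constant at most $8\kappa^5\|E\|_1\le1/2$. So it has a unique fixed point in the ball. The iterates from $Z=0$ are real polynomials in $E$ and converge uniformly, which gives the remaining claims.
\end{proof}

We apply this with
\[
E=\eps I+wE_1,\qquad \|E_1\|_F<\eps,
\]
where $E_1$ is a constant matrix. Since $b(0)=0$, we get $V(0)=\eps I$, and $\|V-U\|_1=O(\eps)$. The freedom in $E_1$ is used to remove the zeros that $V$ might inherit from $b$. This is the only step that needs a second active player.

\begin{lemma}
\label{lem:escape}
For every sufficiently small $\eps>0$, condition {\rm(C3)} holds for almost every real $E_1$ with $\|E_1\|_F<\eps$.
\end{lemma}

\begin{proof}
Let $\mc O$ be the complex ball $\|E_1\|_F<\eps$. By Cauchy's estimate, the derivative of $E\mapsto V(E)-E$ is bounded near $E=0$ by some $C\ge1$ independent of $\eps$. Its values are divisible by $b$. By the maximum principle, the derivative of $V(w)$ with respect to $E_1$ in a direction $X$ is therefore
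\[
wX+b(w)\,\mc L_w(X),\qquad \|\mc L_w(X)\|_F\le C\|X\|_F\quad (|w|\le1).
\]
This is an invertible function of $X$ whenever $C|b(w)|<|w|$.

At all other points of the closed disc, (C3) holds for every $E_1\in\mc O$. This is clear at $w=0$. If $C|b(w)|\ge|w|>0$, then $|b(w)|\le|w|^2$ gives $|b(w)|\ge C^{-2}$. On this set the diagonal blocks of $U$ have uniformly bounded inverses, by Lemma~\ref{lem:base}(a). So the diagonal blocks of $V$ are invertible there for small $\eps$. Vectors in $\mc N_i$ have zero $i$-th block, and hence $J_iV_i(w)$ is injective.

Now consider the analytic set
\[
\mc Z_i=\{(E_1,w)\in\mc O\times\{|w|<1\}: J_iV_i(w)\text{ is not injective}\}.
\]
At each of its points, $(E_1,w)\mapsto J_iV_i(w)$ is a submersion into the space of linear maps from $\C^{d_i}$ to the range of $J_i$. The non-injective maps have codimension $\operatorname{rank}J_i-d_i+1\ge2$, by \eqref{eq:rank}. Thus $\dim\mc Z_i\le d^2-1$. On $\mc Z_i$, the variable $w$ stays in the compact subset $\{|b|\le 1/C\}$ of the open disc, where we may assume $C>1$. So the projection $\mc Z_i\to\mc O$ is proper. By Remmert's theorem its image is an analytic set of dimension less than $d^2$, whose real points have measure zero.
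\end{proof}

\subsection{Existence and computation}

\begin{theorem}
\label{thm:exist}
Let $K^\circ$ be any stabilizing joint gain, and let $(z^\circ,u^\circ)$ be its trajectory from $z_0$. There is a constant $c$ such that, for every sufficiently small $\eps>0$, the game has a perfect equilibrium with a memory of dimension $O(d^3m)$ whose play from $\xi(0)=(z_0,0)$ satisfies
\begin{equation}
\textstyle\sum_{t\ge0}\ \|z(t)-z^\circ(t)\|^2+\|u(t)-u^\circ(t)\|^2\le c\,\eps^2\|z_0\|^2\qquad\text{for all }z_0.
\label{eq:close}
\end{equation}
\end{theorem}

\begin{proof}
Choose $V$ by Proposition~\ref{prop:fixed} and Lemma~\ref{lem:escape}. It remains to check (C2). Every square-summable trajectory has a unique representation
\[
\tau=Y^\circ z_0+\Psi(\eta+\Theta h),\qquad z_0\in\R^m,\quad \eta\in W,\quad h\in H^2.
\]
By \eqref{eq:orth} and Lemma~\ref{lem:base}(c),
\[
\mc G_U\tau=[G^*\Theta^*(\eta+\Theta h)]_{\ge0}=[G^*h]_{\ge0}.
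\]
The operator $h\mapsto[G^*h]_{\ge0}$ has the inverse $h\mapsto[(G^{-1})^*h]_{\ge0}$. Hence $\mc G_V\tau=0$ if and only if
\begin{equation}
h=-\Big[(G^{-1})^*(\mc G_V-\mc G_U)\big(Y^\circ z_0+\Psi(\eta+\Theta h)\big)\Big]_{\ge0}.
\label{eq:graph}
\end{equation}
Since $\|\mc G_V-\mc G_U\|=O(\eps)$, the right side is a contraction in $h$ for small $\eps$. For each $(z_0,\eta)$ there is thus exactly one solution $h$. It is linear in $(z_0,\eta)$, with operator norm $O(\eps)$. This proves (C2) with $n=\dim W$, and Proposition~\ref{prop:verify} gives the equilibrium. Its play from $(z_0,0)$ is $Y^\circ z_0+\Psi\Theta h$, which gives \eqref{eq:close}.
\end{proof}

In particular, $K^\circ$ may be the optimal regulator for a positively weighted sum of the costs. Every game satisfying our assumptions therefore has perfect equilibria whose costs are arbitrarily close to Pareto optimal. The dimension of the memory does not grow as the accuracy improves.

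The construction uses only the roots of one polynomial, linear algebra, and the two contractions \eqref{eq:iteration} and \eqref{eq:graph}. This leads to the following result, proved in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:compute}
Let the game, a stabilizing gain $K^\circ$ and a tolerance $\zeta>0$ be given by rational numbers of total bit length $\ell$. For each $k$, a deterministic algorithm running in time $\poly(\ell,k)$ returns rational matrices $(M_z,M_\eta,M_u,\bK)$ with the following properties.
\begin{itemize}
\item[\rm(a)] They lie within $2^{-k}$ of a perfect equilibrium from Theorem~\ref{thm:exist} for which $c\eps^2\le\zeta$, and to which Theorems~\ref{thm:local} and~\ref{thm:global} below apply.
\item[\rm(b)] Their closed loop is stable, and from any $\xi(0)$ no player can lower her cost by more than $2^{-k}\|\xi(0)\|^2$.
\end{itemize}
\end{theorem}

\section{Convergence of Policy-Gradient}
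\label{sec:pg}

We now show that the triangular structure of $T_U$ makes the equilibrium attracting. Write $Yz_0$ for the equilibrium play from $(z_0,0)$, so that $Y-Y^\circ=O(\eps)$ in $H^2$.

Put $\alpha_i=\beta^{2i}$, where $\beta=4N^2\|T_U\|_1$. For objects with one block of rows per player, let $\ip{x,x'}_\alpha=\sum_i\alpha_i\ip{x_i,x_i'}$. Passing to this norm multiplies block $(i,j)$ of a matrix by $\beta^{i-j}$. Lemma~\ref{lem:base}(d) therefore gives
\begin{equation}
\|T_U-I\|_\alpha\le1/4,
\label{eq:dominant}
\end{equation}
where the norm is that of the multiplication operator on two-sided square-summable sequences.

We use the standard argument for weighted monotone games \citep{Rosen}. Let $\omega$ collect the players' own gradients, and suppose that
\begin{equation}
\ip{x-x^\star,\omega(x)}_\alpha\ge\mu\|x-x^\star\|_\alpha^2,\qquad \|\omega(x)\|_\alpha\le\Lambda\|x-x^\star\|_\alpha.
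\label{eq:monotone}
\end{equation}
Set $\Phi(x)=\sum_i(\alpha_i/\gamma_i)\|x_i-x_i^\star\|^2$. If $0<\gamma_i\le\mu/\Lambda^2$ for all $i$, the simultaneous step $x_i^+=x_i-\gamma_i\omega_i(x)$ satisfies
\begin{equation}
\Phi(x^+)\le\Phi(x)-\big(2\mu-\Lambda^2\max_i\gamma_i\big)\|x-x^\star\|_\alpha^2\le\big(1-\mu\min_i\gamma_i\big)\Phi(x).
\label{eq:rate}
\end{equation}

Our first result uses the parameters and the update rule of \citet{Mazumdar}. Player $i$ learns a gain $K_i\in\R^{d_i\times m}$ and adds a fixed term from the memory:
\begin{equation}
u_i=-K_iz+r_i,\qquad r_i=K_i^\circ z-\bK_i\xi.
\label{eq:residual}
\end{equation}
At $K=K^\circ$ this is the perfect equilibrium, and along its play $r_i$ is $O(\eps)$.

\begin{theorem}
\label{thm:local}
Let $\eps$ be sufficiently small, and let the players use the policies \eqref{eq:residual}. There is $\bar\gamma>0$ such that, for all step sizes $\gamma_i\in(0,\bar\gamma]$, the simultaneous iteration $K_i\leftarrow K_i-\gamma_i\nabla_{K_i}f_i$ converges linearly to $K^\circ$ from every point of a neighborhood of $K^\circ$.
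\end{theorem}

\begin{proof}
Write $K=K^\circ-\eps\Delta$; this only rescales the step sizes. In \eqref{eq:super} we then have $\delta=\Delta z$. Let the subscript $z$ select the state rows, and put $\delta^0=\Delta Y_zz_0$. For small $\Delta$, the trajectory is
\[
Yz_0+\Psi V(I-\Delta\Psi_zV)^{-1}\delta^0.
\]
So $f_i$ is analytic in $\Delta$. Its gradient in $\Delta_i$ vanishes at $\Delta=0$, which is an equilibrium. Its quadratic part is
\[
\E\|\Psi V\delta^0\|_i^2+2\,\E\ip{Yz_0,\Psi V\Delta\Psi_zV\delta^0}_i.
\]
The second term has coefficients $O(\eps)$, because by \eqref{eq:orth} it vanishes when $(V,Y)$ is replaced by $(U,Y^\circ)$. Hence
\[
\ip{\Delta,\omega(\Delta)}_\alpha=2\,\E\ip{\delta^0,T_V\delta^0}_\alpha+O(\eps)\|\Delta\|_\alpha^2+O(\|\Delta\|_\alpha^3).
\]
For small $\eps$, \eqref{eq:dominant} gives $\|T_V-I\|_\alpha\le1/2$. The first term is then at least $\E\|\delta^0\|_\alpha^2$. Since $\delta^0[0]=\Delta z_0$, this is at least $\lambda_{\min}(\Sigma_0)\|\Delta\|_\alpha^2$. Thus \eqref{eq:monotone} holds near zero with $\mu=\lambda_{\min}(\Sigma_0)/2$, and \eqref{eq:rate} applies on a small sublevel set of $\Phi$.
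\end{proof}

For example, $K^\circ$ may be one of the saddle equilibria of \citet{Mazumdar}. With the memory term added, policy-gradient converges locally to the gain that it previously avoided.

For global convergence we use a parametrization of Youla type, known in online control as disturbance-action policies \citep{Youla,Agarwal}. Player $i$ learns a square-summable sequence $L_i$ of $d_i\times m$ matrices and plays
\begin{equation}
u_i(t)=-\bK_i\xi(t)+\eps L_i[t]z_0.
\label{eq:youla}
\end{equation}
We also allow the players' true weights $(Q_i',R_i')$ to differ from those used to build the memory. The limit of learning is then unknown to whoever built it.

\begin{theorem}
\label{thm:global}
There is $\rho>0$ such that the following holds for all sufficiently small $\eps$ and all positive definite true weights within distance $\rho$ of $(Q_i,R_i)$. Let $\mu=\lambda_{\min}(\Sigma_0)$ and $0<\gamma_i\le\mu/(9\|\Sigma_0\|^2)$, and let the players run $L_i\leftarrow L_i-\gamma_i\nabla_{L_i}f_i'$ simultaneously on their true costs.
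\begin{itemize}
\item[\rm(a)] From every initialization, all iterates have finite costs and converge to the same limit $L^\star$. Each step multiplies $\Phi$ by at most $1-\mu\min_i\gamma_i$.
\item[\rm(b)] The limit is an exact Nash equilibrium of the true game, for every $z_0$ and against all deviations. Its play satisfies \eqref{eq:close}, possibly with a larger constant.
\item[\rm(c)] If the true weights are $(Q_i,R_i)$, then $L^\star=0$, and the limit is the perfect equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Primes denote quantities formed with the true weights. By \eqref{eq:super}, the trajectory is $(Y+\Psi VL)z_0$, which is square-summable. The costs are quadratic in $L$, and
\[
\omega(L)=2\big([T_V'L]_{\ge0}+\mc G_V'Y\big)\Sigma_0.
\]
Since $T_V'-T_U=O(\eps+\rho)$, \eqref{eq:dominant} gives $\|T_V'-I\|_\alpha\le1/2$ for small $\eps$ and $\rho$. Hence $L\mapsto[T_V'L]_{\ge0}$ is invertible, and $\omega$ has a unique zero $L^\star$, with $\|L^\star\|_\alpha\le2\|\mc G_V'Y\|_\alpha$. Putting $X=(L-L^\star)\Sigma_0^{1/2}$, we obtain
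\[
\ip{L-L^\star,\omega(L)}_\alpha=2\ip{X,T_V'X}_\alpha\ge\mu\|L-L^\star\|_\alpha^2.
\]
So \eqref{eq:monotone} holds everywhere with $\Lambda=3\|\Sigma_0\|$, and \eqref{eq:rate} proves (a).

As $\Sigma_0$ is invertible, the limiting trajectory lies in $\ker\mc G_V'$ for every $z_0$. Condition (C3) does not involve the weights, so part (ii) of the proof of Proposition~\ref{prop:verify} excludes all profitable deviations. By \eqref{eq:orth} we have $\mc G_U'Y^\circ=0$. Hence $\mc G_V'Y$ and $L^\star$ are $O(\eps)$, which proves (b). Finally, $\mc G_VY=0$ proves (c).
\end{proof}

\begin{remark}
With the largest allowed steps, the rate in Theorem~\ref{thm:global} depends only on the condition number of $\Sigma_0$. Also, \eqref{eq:monotone} is preserved when each $L_i$ is restricted to finitely many coefficients. Parts (a) and (c) therefore hold for these finite-dimensional policy classes too.
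\end{remark}

\section{Discussion}
\label{sec:discussion}

We have shown that, once policies may use a finite linear memory, general-sum LQ games have exact and nearly efficient perfect equilibria. These can be computed in polynomial time and attract gradient-play. The plant, the costs and the learning rule are unchanged. The failures of policy-gradient in these games thus depend on the choice of policy class.

The results have several limits. They do not provide an equilibrium in memoryless policies. The memory must observe the actions, although these can be recovered from successive states when $B$ has full column rank. It may be unstable in open loop, as in Example~\ref{ex:ledger}, so it should be one shared signal and not a set of independent copies. The general construction answers a deviation with a response $1/\eps$ times as large, and would amplify noise in the actions by the same factor. Our bounds on $\eps$ and $\rho$, and on the neighborhood in Theorem~\ref{thm:local}, can be very small. Finally, the learning theorems hold the memory term fixed. We make no claim about gradient-play on all entries of $\bK$.

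Theorem~\ref{thm:exist} supports poor outcomes as readily as good ones, so the choice of memory also selects the equilibrium. Example~\ref{ex:ledger} shows that a good outcome can sometimes be supported with one memory state and moderate gains. Two natural questions are how small the reactions can be made in general, and which outcomes can be supported when the memory is a finite window of past play.

\appendix

\section{Proofs of Auxiliary Results}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Call a quantity \emph{moderate} if it is at most $2^{\poly(\ell)}$, for a universal polynomial. We bound the constants, then the cost of the iterations, and finally the effect of rounding.

\paragraph{(i) The constants are moderate.}
Exact linear algebra over $\mathbb Q(w)$ produces the matrices \eqref{eq:list} and the polynomial $p$ in polynomial time. If $\nu\ne0$ is a root of $p$, then $\nu$ and $1/\bar\nu$ are distinct roots of $p(w)\,w^{\deg p}p(1/w)$. By root separation, $1/\big||\nu|-1\big|$ is moderate.

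All nonzero poles of $\Psi$, $Y^\circ$, $b$, $O_a^{\pm1}$ and the matrices \eqref{eq:list} are among these roots and their reflections. The constant factor of $O_a$ is fixed by $O_a(1)^2=\Omega_a(1)$. Using $\|(1-\nu w)^{-1}\|_1=1/(1-|\nu|)$ for $|\nu|<1$, and submultiplicativity, we see that all these functions have moderate norms. So do $\Theta$, $U$, $G$ and $G^{-1}=\operatorname{adj}(G)/\prod_aO_a$.

Let $q=\prod_\nu(1-\bar\nu w)$ be the denominator of $b$. The scalar space $\mc M_r=H^2\ominus b^rH^2$ has the basis $b^sw^j/q$, with $0\le s<r$ and $0\le j<\deg b$. Elements with different $s$ are orthogonal. The Gram matrix has moderate condition number, because $|q|$ and $1/|q|$ are moderate on the circle. We use these bases throughout, including for the coordinates $\eta$.

The space $W$ is the orthogonal sum of the layers
\[
b^s\mc M_1\otimes\operatorname{span}\{e_a:a<d+2-s\},\qquad 0\le s\le d.
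\]
Thus the kernel and the singular values of $J_i$ on $W$ are given by those of the rational matrix $J_i$ on coordinate subspaces. The kernel is known explicitly, and the nonzero singular values have moderate inverses. On the circle, $\Pi_i$ lies between two multiples of $J_i$ whose coefficients and their inverses are moderate. So the least-squares problem in Lemma~\ref{lem:inverse} has moderate condition number on the complement of its kernel. Therefore $\|S_i\|$ and $\kappa$ are moderate.

It follows that $C$ in Lemma~\ref{lem:escape} is moderate. So are the inverses of the diagonal blocks of $U$ on $\{|b|\ge C^{-2}\}$, by the formula for their diagonal entries. The weights $\alpha_i$ and the constants in the $O(\eps)$ terms of Theorems~\ref{thm:exist}, \ref{thm:local} and~\ref{thm:global} are bounded by products of polynomially many moderate quantities. Hence $\eps=2^{-\poly(\ell)}$ meets every smallness requirement, including a contraction factor of at most $1/2$ in \eqref{eq:graph}.

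\paragraph{(ii) The iterations take polynomial time.}
Run the construction with $E_1=0$. Conditions (C1) and (C2) hold, so the matrices \eqref{eq:realize} are defined. Both \eqref{eq:iteration} and \eqref{eq:graph} reach the required accuracy in $k+\poly(\ell)$ steps.

The degrees of the iterates grow only linearly. To see this, note that $x\in H^2$ lies in $\mc M_r$ if and only if $[b^{-r}x]_{\ge0}=0$. Multiplying by an anticausal function and projecting onto $H^2$ therefore preserves $\mc M_r$. This covers the first argument of $\mc B$, the operators $\mc G_V$ and $\mc G_U$, and the factor $(G^{-1})^*$. Removing a constant term also preserves $\mc M_r$. The matrices $\Pi_i/b$ and $\Psi/b$ are anticausal, so $\Pi_i$ and $\Psi$ raise $r$ by at most one. The maps $\Theta$ and $S_i$ raise it by at most $d+1$. The entries of $E$, $U$, $Y^\circ$ and of elements of $W$ lie in $\mc M_{d+2}$. Hence the $j$-th iterate of either contraction has entries in $\mc M_r$ with $r=O(dj)$.

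Each step is thus a linear or quadratic map between spaces of polynomial dimension. Its coefficients are determined by inner products of explicit rational functions of polynomial degree, whose poles have distance at least $2^{-\poly(\ell)}$ from the circle. Given the roots of $p$, these inner products are obtained from discrete Lyapunov equations with condition number $2^{\poly(\ell,k)}$. Working with $\poly(\ell,k)$ bits therefore gives $V$, the trajectories $\tau_\xi$, and the matrices \eqref{eq:realize} to accuracy $2^{-k-\poly(\ell)}$ in polynomial time.

These matrices depend continuously on $E_1$. By Lemma~\ref{lem:escape}, arbitrarily small real values of $E_1$ give perfect equilibria. This proves (a).

\paragraph{(iii) The rounded output.}
We perturb the output slightly so that each player's view of the system is observable: if $u_i\equiv0$, the others follow $\bK$, and $z\equiv0$, then $\xi(0)=0$. Observability for all $i$ is the nonvanishing of a product of Gram determinants. This is a polynomial of polynomial degree in $(M_z,M_\eta,M_u,\bK)$.

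It is nonzero at the following point. Take $M_z=0$ and $M_u=0$, and let $M_\eta$ shift the coordinates of $\eta$ toward the first. Let $\bK_j\xi=a_j\eta_1$, where $\sum_{j\ne i}B_ja_j\ne0$ for every $i$. Such $a_j$ exist by Assumption~\ref{ass:two}: give two players nonzero vectors $B_ja_j$ with nonzero sum, and set the other $a_j$ to zero. By testing polynomially many tiny rational steps from our output toward this point, we obtain an observable output of the same accuracy. For it, every deviation of finite cost has $\xi\in H^2$, and hence $\delta_i\in H^2$.

For the exact matrices with $E_1=0$, the coordinates of $\bF^t\xi$ are inner products of $\sigma^t\tau_\xi$ with fixed sequences of moderate $\|\cdot\|_1$ norm. By Young's inequality, $\sum_t\|\bF^t\|^2$ is moderate. So $\bF$ has a quadratic Lyapunov function of moderate condition number and rate. It follows that stability survives rounding, and that the impulse responses change in $\|\cdot\|_1$ by at most a moderate multiple of the rounding error.

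Before rounding, the change in cost caused by $\delta_i\in H^2$ has no linear term, and its quadratic term is at least $\|\delta_i\|^2/2$. After sufficiently fine rounding, the change is at least
\[
\tfrac14\|\delta_i\|^2-2^{-k}\|\xi(0)\|\,\|\delta_i\|\ \ge\ -2^{-2k}\|\xi(0)\|^2.
\]
This proves (b).
\end{proof}

\section{Additional Mathematical Preliminaries}
\label{app:facts}

We use the following classical results.

\paragraph{Spectral factorization.}
A real rational function that is finite and positive on the unit circle equals $OO^*$ for a real rational $O$ with $O$ and $1/O$ stable. This follows from the Fej\'er--Riesz theorem.

\paragraph{Left inverses \citep{Vidyasagar}.}
A stable rational matrix with full column rank at every point of the closed unit disc has a stable rational left inverse.

\paragraph{Remmert's theorem \citep{Chirka}.}
The image of a complex analytic set under a proper holomorphic map is analytic, and its dimension is no larger. An analytic subset of positive codimension in an open subset of $\C^r$ lies locally in the zero set of a nonzero holomorphic function. It therefore meets $\R^r$ in a set of measure zero.

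\paragraph{Polynomial roots \citep{Mahler,Pan}.}
Distinct roots of an integer polynomial whose degree and bit length are at most $\ell$ are at distance at least $2^{-\poly(\ell)}$. All roots can be approximated to $k$ bits in time $\poly(\ell,k)$.

\begin{thebibliography}{99}
\small

\bibitem[Abreu et~al.(1990)]{APS}
D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58, 1990.

\bibitem[Agarwal et~al.(2019)]{Agarwal}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem[Ba\c{s}ar(1976)]{Basar76}
T.~Ba\c{s}ar. On the uniqueness of the Nash solution in linear-quadratic differential games. \emph{International Journal of Game Theory}, 5, 1976.

\bibitem[Ba\c{s}ar and Olsder(1998)]{BasarOlsder}
T.~Ba\c{s}ar and G.~J. Olsder. \emph{Dynamic Noncooperative Game Theory}. SIAM, second edition, 1998.

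\bibitem[Borgs et~al.(2010)]{Borgs}
C.~Borgs, J.~Chayes, N.~Immorlica, A.~T. Kalai, V.~Mirrokni, and C.~Papadimitriou. The myth of the folk theorem. \emph{Games and Economic Behavior}, 70, 2010.

\bibitem[Brasch and Pearson(1970)]{BraschPearson}
F.~M. Brasch and J.~B. Pearson. Pole placement using dynamic compensators. \emph{IEEE Transactions on Automatic Control}, 15, 1970.

\bibitem[Chirka(1989)]{Chirka}
E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem[Ehtamo and H\"am\"al\"ainen(1989)]{Ehtamo}
H.~Ehtamo and R.~P. H\"am\"al\"ainen. Incentive strategies and equilibria for dynamic games with delayed information. \emph{Journal of Optimization Theory and Applications}, 63, 1989.

\bibitem[Fazel et~al.(2018)]{Fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{ICML}, 2018.

\bibitem[Fudenberg and Maskin(1986)]{FudenbergMaskin}
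D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 54, 1986.

\bibitem[Guan et~al.(2024)]{Guan}
Y.~Guan, G.~Salizzoni, M.~Kamgarpour, and T.~H. Summers. A policy iteration algorithm for $N$-player general-sum linear quadratic dynamic games. arXiv:2410.03106, 2024.

\bibitem[Hambly et~al.(2023)]{Hambly}
B.~Hambly, R.~Xu, and H.~Yang. Policy gradient methods find the Nash equilibrium in $N$-player general-sum linear-quadratic games. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Handwerker et~al.(2026)]{Handwerker}
K.~Handwerker, F.~Th\"ommes, L.~G\"unther, B.~Varga, and S.~Hohmann. Policy iteration for linear-quadratic stochastic differential games with state- and control-dependent noise. arXiv:2608.17940, 2026.

\bibitem[Littman and Stone(2005)]{LittmanStone}
M.~L. Littman and P.~Stone. A polynomial-time Nash equilibrium algorithm for repeated games. \emph{Decision Support Systems}, 39, 2005.

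\bibitem[Mahler(1964)]{Mahler}
K.~Mahler. An inequality for the discriminant of a polynomial. \emph{Michigan Mathematical Journal}, 11, 1964.

\bibitem[Mazumdar et~al.(2019)]{Mazumdar}
E.~Mazumdar, L.~J. Ratliff, M.~I. Jordan, and S.~S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. arXiv:1907.03712, 2019.

\bibitem[Mylvaganam et~al.(2015)]{Mylvaganam}
T.~Mylvaganam, M.~Sassano, and A.~Astolfi. Constructive $\epsilon$-Nash equilibria for nonzero-sum differential games. \emph{IEEE Transactions on Automatic Control}, 60, 2015.

\bibitem[Pan(2002)]{Pan}
V.~Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. \emph{Journal of Symbolic Computation}, 33, 2002.

\bibitem[Papavassilopoulos et~al.(1979)]{Papavassilopoulos}
G.~P. Papavassilopoulos, J.~V. Medanic, and J.~B. Cruz. On the existence of Nash strategies and solutions to coupled Riccati equations in linear-quadratic games. \emph{Journal of Optimization Theory and Applications}, 28, 1979.

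\bibitem[Plank and Zhang(2026)]{Plank}
P.~Plank and Y.~Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an $\alpha$-potential approach. arXiv:2602.16555, 2026.

\bibitem[Rosen(1965)]{Rosen}
J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.

\bibitem[Salizzoni et~al.(2025)]{Salizzoni}
G.~Salizzoni, S.~Hall, and M.~Kamgarpour. Bridging finite and infinite-horizon Nash equilibria in linear quadratic games. arXiv:2508.20675, 2025.

\bibitem[Stanford(1986)]{Stanford}
W.~G. Stanford. Subgame perfect reaction function equilibria in discounted duopoly supergames are trivial. \emph{Journal of Economic Theory}, 39, 1986.

\bibitem[Th\"ommes et~al.(2026)]{Thommes}
F.~Th\"ommes, L.~G\"unther, K.~Handwerker, B.~Varga, and S.~Hohmann. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251, 2026.

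\bibitem[Tolwinski et~al.(1986)]{Tolwinski}
B.~Tolwinski, A.~Haurie, and G.~Leitmann. Cooperative equilibria in differential games. \emph{Journal of Mathematical Analysis and Applications}, 119, 1986.

\bibitem[Velasevic et~al.(2026)]{Velasevic}
B.~Velasevic, N.~Lanzetti, and E.~Mazumdar. Strategically robust multi-agent control. arXiv:2611.16388, 2026.

\bibitem[Vidyasagar(1985)]{Vidyasagar}
M.~Vidyasagar. \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.

\bibitem[Youla et~al.(1976)]{Youla}
D.~C. Youla, H.~A. Jabr, and J.~J. Bongiorno. Modern Wiener--Hopf design of optimal controllers, Part II: the multivariable case. \emph{IEEE Transactions on Automatic Control}, 21, 1976.

\bibitem[Zhang et~al.(2019)]{ZhangYangBasar}
K.~Zhang, Z.~Yang, and T.~Ba\c{s}ar. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. In \emph{NeurIPS}, 2019.

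\end{thebibliography}

\end{document}
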